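# When Are Fair Machine Learning Algorithms "Un"Fair? A Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

A firm that must satisfy a fairness constraint also decides how much to invest in the accuracy of its algorithm. Fu, Aseri, Singh and Srinivasan (2022) showed that, with uniformly distributed scores, the firm invests less under equal opportunity than under equal treatment. We extend their theorem to a class of score distributions that includes Gaussian, symmetric unimodal Beta and light-tailed exponential-power scores. For each member of the class, we find the exact range in which the theorem holds. Up to a critical accuracy, equal opportunity lowers learning for every protected group and every cost function. At any higher accuracy, some protected group and some convex cost reverse the ranking. For Gaussian scores, the bound that is valid for all payoffs is a balanced accuracy of $\Phi(1)\approx84.1\%$. The uniform model is a limiting case in which the critical accuracy is perfect separation. We also show that, with Gaussian scores and high enough accuracy, equal opportunity raises the return to learning in every market, and we compute the limiting factor.

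*Key words:* Fair ML, Equal Opportunity, Value of Information, Comparative Statics

## 1. Introduction

Lenders, employers and universities screen candidates with scores that are costly to improve. A rule on how scores may be used therefore also affects how good the scores will be. Two rules are central to the policy debate. *Equal treatment* (ET) holds all candidates to one threshold. *Equal opportunity* (EO) requires good candidates to be accepted at the same rate in every group.

### 1.1. Less Learning versus More Learning

Hardt et al. (2016), who proposed equal opportunity, argued that it encourages the decision-maker to build a better model. Fu et al. (2022) made learning effort a choice variable and reached the opposite conclusion. Their Theorem 1 states that optimal effort satisfies $s^{ET}\ge s^{EO}$, and their results on candidates' welfare rest on this effect.

Their scores are uniformly distributed, and this matters. The revenue a firm loses by moving from ET to EO depends on the wedge that EO places between the two thresholds, and on the density of candidates near those thresholds. Learning widens the wedge. With uniform scores, it never thins out the marginal candidates. With bell-shaped scores it eventually does, and the two forces work against each other. We determine when the first is guaranteed to prevail.

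### 1.2. Main Results Synopsis

Our main result is that **equal opportunity lowers learning for all protected groups and all cost functions if and only if attainable accuracy does not exceed a critical level** (Theorem 1). This level depends only on the score technology and the loss-to-gain ratio of the regular group. It does not depend on the size, default rate or learning rate of the protected group. We give closed forms for Gaussian and Beta scores, and recover the theorem of Fu et al. at the uniform end of the Beta family.

Second, **with Gaussian scores and high accuracy, equal opportunity raises the marginal return to learning in every market** (Theorem 2). If the protected group contains a fraction $\lambda$ of all good candidates, the return is multiplied by a factor that tends to $1/\sqrt\lambda$.

Third, **when learning shifts scores without rescaling them, every step from ET toward EO weakly lowers learning below the critical level** (Theorem 3).

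### 1.3. Contributions

The economic framework is that of Fu et al. The passage from marginal revenues to optimal efforts is standard (Topkis 1978, Milgrom and Shannon 1994, Edlin and Shannon 1998). Our contribution is the comparison of marginal revenues beyond uniform scores, together with its exact range. In the uniform model, revenue is piecewise linear in the thresholds and the optima are explicit. Here they are not. We connect the two rules by a path of intermediate rules and bound the growth of the cost of fairness along that path.

Section 2 sets out the model. Sections 3 and 4 analyze and compare the two rules. Section 5 treats intermediate rules, Section 6 examines the distributional assumption, and Section 7 concludes. Proofs are in the appendices.

## 2. Model

A decision-maker gains $\alpha>0$ from accepting a good candidate and loses $\beta>0$ from accepting a bad one. Group $i\in\{p,r\}$, protected or regular, has size $N_i>0$ and a fraction $d_i\in(0,1)$ of bad candidates. Put
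$$\alpha_i=N_i\alpha(1-d_i),\qquad \beta_i=N_i\beta d_i,\qquad L_i=\log(\beta_i/\alpha_i).$$
As in Fu et al., we assume $0\le L_r\le L_p$, and the learning rates satisfy $0<\gamma_p<\gamma_r$.

Let $Y=1$ for a good candidate and $Y=-1$ for a bad one. At learning effort $s$, a candidate in group $i$ has score
$$X=\gamma_i s\,Y+(1-\kappa\gamma_i s)\,\varepsilon .\tag{1}$$
The noise $\varepsilon$ is independent of type and group. It has density $f$ and distribution function $F$, and lies in $(-\ell,\ell)$, where $0<\ell\le\infty$. We take $0\le\kappa\le1/\ell$, so $\kappa=0$ if $\ell=\infty$. Two cases are of particular interest.

- **Location scores** ($\kappa=0$). Learning moves good and bad scores apart. Gaussian noise gives the usual binormal model.
- **Bounded scores** ($\kappa=\ell=1$). With uniform noise, $(1+X)/2$ is $U[\gamma_is,1]$ for good candidates and $U[0,1-\gamma_is]$ for bad ones. This is exactly the model of Fu et al.

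Write
$$m_i=\gamma_is,\qquad u_i=\frac1{1-\kappa m_i},\qquad a_i=m_iu_i .$$
We call the signal-to-noise ratio $a_i$ the *accuracy* for group $i$. Effort is chosen from $[0,\bar s]$, where $a_r(\bar s)<\ell$. This excludes perfect separation and gives $1\le u_i=1+\kappa a_i\le2$.

The decision-maker accepts scores above a threshold $c_i\in[-\infty,\infty]$. In units of noise, good and bad candidates face the cutoffs
$$z_i=u_i(c_i-m_i),\qquad y_i=z_i+2a_i .$$
Revenue from group $i$ is
$$\Pi_i(z_i)=\alpha_i[1-F(z_i)]-\beta_i[1-F(y_i)].$$
The two constraints are:

- **Equal Treatment:** $c_p=c_r$.
- **Equal Opportunity:** the coverage rates $1-F(z_i)$ are equal. We impose this as $z_p=z_r$, which loses no revenue even when both rates are 0 or both are 1.

Let $R_{ET}(s)$ and $R_{EO}(s)$ be the maximal total revenues. Let $s^{ET}$ and $s^{EO}$ denote any maximizers of $R_{ET}-\tau$ and $R_{EO}-\tau$. The cost $\tau$ is any real function for which maximizers exist.

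To describe the noise, put $\psi=-\log f$, $g=\psi'$ and
$$w(z,y)=\frac{y\,g(y)-z\,g(z)}{g(y)-g(z)},\qquad -\ell<z<y<\ell .$$

**Assumption 1.**

*(a) The density $f$ is even and continuous on $\mathbb R$, and positive and $C^1$ on $(-\ell,\ell)$. The function $g$ is an increasing bijection from $(-\ell,\ell)$ onto $\mathbb R$.*

*(b) The function $1/g$ is convex on $(0,\ell)$.*

*(c) For each $t\ge0$, $w(t-a,t+a)$ is nondecreasing in $a$.*

Part (a) is a form of strict log-concavity. Appendix B verifies the assumption for the following families.

| Noise | Density proportional to |
|---|---|
| Gaussian | $e^{-z^2/2}$ |
| Exponential-power, $k\ge2$ | $e^{-\lvert z\rvert^k/k}$ |
| Beta$(b,b)$ on $(-1,1)$, $b>1$ | $(1-z^2)^{b-1}$ |

Uniform noise is the limit $b\downarrow1$. Assumption 1 is in force unless we say otherwise.

## 3. Analysis

Define
$$P_i=\alpha_if(z_i),\qquad Q_i=\beta_if(y_i),\qquad q_i=Q_i/P_i .$$
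Thus $\Pi_i'=Q_i-P_i$, and the marginal candidate of group $i$ is profitable when $q_i<1$.

### 3.1. The Critical Accuracy

First consider a single group with accuracy $a\in(0,\ell)$ and log loss-to-gain ratio $L\ge0$. The function $\psi(z+2a)-\psi(z)$ is strictly increasing, vanishes at $z=-a$, and tends to infinity as $z+2a\uparrow\ell$. Hence
$$\psi(z+2a)-\psi(z)=L\tag{2}$$
has a unique solution $z^*(a,L)\ge-a$, which is $C^1$ in $(a,L)$. The group's revenue is nondecreasing below $z^*$ and nonincreasing above it, strictly so within $(-\ell,\ell)$. Thus $z^*$ is its unconstrained optimal cutoff.

If $\ell<\infty$, extend $w$ by setting $w(z,y)=\ell$ for $y\ge\ell$. Define
$$j(z)=g(z)+\frac{\kappa}{1-\kappa z},\qquad \eta(z,y)=\big(w(z,y)-z\big)\max\{-j(z),0\},$$
$$\eta^*(a,L)=\eta\big(z^*(a,L),\,z^*(a,L)+2a\big).$$

**Proposition 1.** *For each $L\ge0$ there is a unique $a^*(L)\in(0,\ell)$ with $\eta^*(a^*(L),L)=1$. We have $\eta^*<1$ below it and $\eta^*>1$ above it. The function $a^*$ is nondecreasing.*

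The **critical effort** $s^*$ is defined by $a_r(s^*)=a^*(L_r)$, that is,
$$s^*=\frac{a^*(L_r)}{\gamma_r\,\big(1+\kappa a^*(L_r)\big)} .\tag{3}$$
For location scores it has a simple meaning. Where $\eta^*$ is positive, it is the elasticity with which the group's marginal value of accuracy declines. So $s^*$ is the effort at which a one percent increase in effort is worth the most on the regular group alone.

### 3.2. From Equal Treatment to Equal Opportunity

Given $c_r$, equal opportunity prescribes the protected threshold $\hat c=m_p+z_r/u_p$. For $\theta\in[0,1]$, *rule $\theta$* requires
$$c_p=(1-\theta)c_r+\theta\hat c .\tag{4}$$
Rule 0 is ET and rule 1 is EO. Let $R(s,\theta)$ be the maximal revenue under rule $\theta$, and put
$$m_\theta=(1-\theta)m_r+\theta m_p,\qquad u_\theta=\frac1{1-\kappa m_\theta}\in[u_p,u_r],\qquad z_i^*=z^*(a_i,L_i).$$

**Proposition 2.** *For $s>0$, the optimal thresholds are unique and continuous in $(s,\theta)$. They satisfy $c_r\ge0$, $c_p\le c_r$, $z_r^*\le z_r\le z_p\le z_p^*$ and*
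$$u_\theta(P_r-Q_r)=u_p(Q_p-P_p).\tag{5}$$
*For $\theta>0$, they are locally Lipschitz and $q_r<1<q_p$. The function $R$ is continuous, with $R(0,\theta)=0$. For $s>0$ it is $C^1$, with*
$$G:=s\,\partial_sR=2a_ru_rQ_r+2a_pu_pQ_p+u_\theta(z_p-z_r)(P_r-Q_r)>0,\tag{6}$$
$$H:=-\partial_\theta R=(m_r-m_p)(1-\kappa z_r)\,u_p(Q_p-P_p).\tag{7}$$

Here $H$ is the marginal cost of tightening the rule, and it is positive for $\theta>0$. The total cost of replacing ET by EO is
$$D(s)=R_{ET}(s)-R_{EO}(s)=\int_0^1H(s,\theta)\,d\theta .\tag{8}$$

## 4. Comparisons

### 4.1. Learning

**Theorem 1.** *Fix the score technology $(f,\kappa)$, the payoffs and the regular group.*

*(i) For every protected group, $R_{ET}'(s)>R_{EO}'(s)$ on $(0,s^*)$. For every cost function, $s^{EO}\le s^*$ implies $s^{ET}\ge s^{EO}$. The inequality is strict if $\tau$ is differentiable and $0<s^{EO}<\min\{s^*,\bar s\}$.*

*(ii) If $\bar s>s^*$, there are a protected group, of any prescribed size, and an increasing, strictly convex power cost for which every pair of optimal efforts satisfies $s^{ET}<s^{EO}$.*

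*Hence $s^{ET}\ge s^{EO}$ holds for all protected groups and all cost functions if and only if $\bar s\le s^*$.*

For intuition, suppose the two groups are nearly alike. Then $D$ is roughly the wedge between the thresholds times the density of marginal candidates. In the limit its elasticity with respect to effort is $u_r(1-\eta^*)$ wherever $\eta^*>0$, and this changes sign at $s^*$. That gives part (ii). Part (i) says that nearly identical groups are the worst case. No difference in size, default rate or learning rate brings the reversal on earlier.

**Corollary 1 (Gaussian scores).** *With standard Gaussian noise, $s^{ET}\ge s^{EO}$ holds for all protected groups and all costs if and only if*
$$(\gamma_r\bar s)^2\le\frac{1+\sqrt{1+L_r^2}}2 .$$
*It holds for all admissible payoffs as well if and only if $\gamma_r\bar s\le1$.*

At $\gamma_rs=1$, the regular group's score has balanced accuracy $\Phi(1)\approx0.841$ and area under the ROC curve $\Phi(\sqrt2)\approx0.921$. Fu et al. cite accuracies of 70–80% for default and recidivism prediction. If those figures are read as balanced accuracies of Gaussian scores, they lie inside the range where the ranking holds.

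**Corollary 2 (Beta scores).** *Let $\kappa=1$ and let the noise be Beta$(b,b)$ with $b>1$. Then $s^{ET}\ge s^{EO}$ holds for all admissible payoffs, protected groups and costs if and only if*
$$\gamma_r\bar s\le\frac{2}{1+\sqrt{1+8b}} .$$
*For uniform noise ($b=1$), $D$ is nondecreasing on $[0,1/(2\gamma_r))$. Hence $s^{ET}\ge s^{EO}$ whenever optimal effort is unique under at least one of the two rules.*

The last assertion contains Theorem 1 of Fu et al. Their bound $1/2$ on $\gamma_rs$ is the value of our formula at $b=1$. The bound falls to $1/3$ at $b=3$ and to $1/4$ at $b=6$.

Theorem 1(ii) uses a protected group chosen for the purpose. With Gaussian scores, every protected group eventually produces a reversal.

**Theorem 2.** *With standard Gaussian noise, in every market,*
$$\lim_{s\to\infty}\frac{R_{EO}'(s)}{R_{ET}'(s)}=\sqrt{1+\frac{\alpha_r}{\alpha_p}} .$$
*Consequently, if $\bar s$ is large enough, some convex power cost gives $s^{ET}<s^{EO}$.*

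At high accuracy, almost all errors under ET occur in the protected group, so only that group rewards further learning. Under EO, coverage of the regular group is tied to coverage of the protected group. Learning about the protected group then pays off in both. This is the incentive that Hardt et al. had in mind.

### 4.2. Impact on the Decision Maker

**Proposition 3.** *For every $\bar s$ and every cost, optimal profit is at least as high under ET as under EO. It is strictly higher if $s^{EO}>0$.*

The ranking of profits thus survives beyond $s^*$, even when the ranking of efforts does not.

### 4.3. Impact on the Regular and Protected Groups

**Proposition 4.** *In every market with $\beta_r>\alpha_r$, there is an open interval of linear costs for which no candidate is accepted under EO, while ET gives positive profit and positive coverage in both groups.*

So the possibility that EO harms all parties, found by Fu et al. for uniform scores, is present throughout our class.

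## 5. A General Fairness Notion

A regulator may require only part of the threshold adjustment, as in (4). Fu et al. showed that learning falls along a different one-parameter family of rules in the uniform model. For location scores, the corresponding statement holds over the whole range of Theorem 1.

**Theorem 3.** *Let $\kappa=0$ and $\bar s\le s^*$, and let $0\le\theta<\theta'\le1$. For every protected group and every cost, each optimal effort under rule $\theta$ is at least as large as each optimal effort under rule $\theta'$. Moreover,*
$$sD'(s)\ge\big[1-\eta^*(a_r,L_r)\big]D(s)\qquad(0<s<s^*).$$

By Theorem 1(ii), the condition $\bar s\le s^*$ cannot be relaxed.

## 6. Robustness Check on the Score Distribution

The critical effort is well defined under Assumption 1(a) alone, so one might hope that log-concavity is enough. It is not.

**Proposition 5.** *There are a density satisfying Assumption 1(a), a market with $\kappa=0$ and a convex power cost for which $s^{ET}<s^{EO}<s^*$.*

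Some restriction on shape is therefore needed. We do not claim that (b) and (c) are the weakest possible. In particular, our assumption does not cover logistic noise.

## 7. Conclusion

For the scores studied here, the effect of equal opportunity on learning depends on how accurate the algorithm can become. Below the critical accuracy, the conclusion of Fu et al. holds whatever the cost function and the protected group. Above it, no such guarantee is possible.

This work belongs to a literature on fairness and the incentive to acquire information. Garg et al. (2019) showed that refining a predictor improves the utility attainable under fairness constraints. Singh et al. (2021) gave a ranking example in which fairness strengthens the incentive to gather information. Chaintreau et al. (2025) found that a requirement of balanced data can prevent a small data market from forming, while its cost can be offset in a large one. Luan et al. (2026) showed that an equal-accuracy mandate can harm both groups of patients. Without fairness constraints, Radner and Stiglitz (1984) showed that a little information can have zero marginal value, an idea used in Proposition 4. Keppo et al. (2008) derived the hill-shaped marginal value of Gaussian information. We know of no earlier result that locates the accuracy at which the ranking of ET and EO can reverse.

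Our model has two groups, symmetric noise and one effort variable. Whether the same threshold applies to many groups remains open.

## Appendix A. Proofs of Results

The definition of $w$ gives
$$w(z,y)-z=\frac{(y-z)\,g(y)}{g(y)-g(z)} .\tag{9}$$
Hence, for $x,y\in(0,\ell)$,
$$\eta(-x,y)=\frac{x+y}{1/g(x)+1/g(y)}\,\max\Big\{1-\frac{\kappa}{(1+\kappa x)g(x)},\,0\Big\}.\tag{10}$$
This is nondecreasing in $x$ and in $y$, and strictly increasing where it is positive. Also, $\eta(z,y)=0$ if $z\ge0$ or $y=0$.

**Lemma 1.**

*(i) The extended function $w$ is continuous, nondecreasing in each argument, and at most $\ell$.*

*(ii) The function $h(z)=(1-\kappa z)j(z)$ is nondecreasing.*

*(iii) The ratio $g(x)/x$ is nondecreasing on $(0,\ell)$.*

*(iv) If $z^*(a,L)\le z<\ell$, $y\ge0$ and $z<y\le z+2a$, then $\eta(z,y)\le\eta^*(a,L)$.*

**Proof.** (i) Let $k$ be the inverse of $1/g$ on $(0,\ell)$. It is convex, because $1/g$ is convex and decreasing. Therefore $\Gamma(\xi)=\xi g^{-1}(\xi)$, which equals $\xi k(1/\xi)$ for $\xi>0$, is convex on $(0,\infty)$. Since $\Gamma$ is even, continuous and increasing on $[0,\infty)$, it is convex on $\mathbb R$. Now $w(z,y)$ is the slope of its chord between $g(z)$ and $g(y)$, so $w$ is monotone. If $\ell<\infty$, (9) gives $w(z,y)\to\ell$ as $y\uparrow\ell$.

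(ii) For $z<y$, we have $h(y)-h(z)=(g(y)-g(z))(1-\kappa w(z,y))\ge0$.

(iii) For $0<x<y$, Assumption 1(c) gives $w(-x,y)\ge w(0,y-x)=y-x$. This rearranges to $xg(y)\ge yg(x)$.

(iv) We may assume $z=-x<0<y$ and, by (i), $y<\ell$. Put $x^*=-z^*$ and $y^*=2a-x^*$, so that $x\le x^*\le y^*$. Let $\tilde y=\max\{y,y^*\}$ and $\tilde x=2a-\tilde y$. Then $x\le\tilde x\le x^*$, and so $\eta(-x,y)\le\eta(-\tilde x,\tilde y)$.

The pair $(\tilde x,\tilde y)$ has the same sum as $(x^*,y^*)$ and is more spread out. By Assumption 1(b),
$$1/g(\tilde x)+1/g(\tilde y)\ge1/g(x^*)+1/g(y^*).$$
Now (10) gives $\eta(-\tilde x,\tilde y)\le\eta(-x^*,y^*)$. ■

**Proof of Proposition 1.** Keep the notation $x^*,y^*$. Differentiating (2) and using (9),
$$a\,\partial_az^*=-\big(w(z^*,y^*)-z^*\big)<0.\tag{11}$$
So $x^*$ increases with $a$. Once $x^*>0$, so does $y^*$, because $\psi(y^*)=L+\psi(x^*)$. By (10), the continuous function $\eta^*$ is nondecreasing in $a$, and strictly increasing where positive.

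As $a\downarrow0$, we have $\eta^*\le2ag(a)\to0$. As $a\uparrow\ell$, we have $x^*\to\ell$. For finite $\ell$ this follows from $x^*>2a-\ell$. For infinite $\ell$, a bounded $x^*$ would force $y^*\to\infty$, contradicting (2). Therefore $\eta^*\ge a(g(x^*)-\kappa)\to\infty$. This proves the first two claims, using only Assumption 1(a).

Finally, $z^*$ increases with $L$, so $\eta^*$ is nonincreasing in $L$ by Lemma 1(iv). Hence $a^*$ is nondecreasing. ■

**Proof of Proposition 2.** Rule (4) is equivalent to $z_r=u_\theta(c_p-m_\theta)$. It implies
$$1-\kappa z_r=u_\theta(1-\kappa c_p),\qquad 1-\kappa z_p=u_p(1-\kappa c_p),\tag{12}$$
$$z_p-z_r=u_p(m_\theta-m_p)(1-\kappa z_r),\qquad c_r-c_p=(m_r-m_\theta)(1-\kappa z_r).\tag{13}$$
In particular, $z_p$ is an affine function of $z_r$ with slope $u_p/u_\theta>0$.

*Location of the optimum.* Let $c_i^*$ be the threshold that corresponds to $z_i^*$. The midpoint $t_i^*=z_i^*+a_i=u_ic_i^*\ge0$ solves $\psi(t+a_i)-\psi(t-a_i)=L_i$. The left side is strictly increasing in $t$, and nondecreasing in $a_i$ when $t\ge0$. Since $a_p<a_r$ and $L_p\ge L_r$, we get $t_p^*\ge t_r^*$. Since $u_p\le u_r$, it follows that $c_p^*\ge c_r^*\ge0$.

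If $\theta=0$ and $c_p^*=c_r^*$, this common threshold is the unique optimum, and both sides of (5) vanish. In every other case, (13) shows that $z_r=z_r^*$ gives $z_r^*\le z_p<z_p^*$. Let $z^\circ\in(z_r^*,z_p^*]$ be the value of $z_r$ at which $z_p=z_p^*$.

Total revenue is nondecreasing in $z_r$ up to $z_r^*$, where its derivative is positive. It is nonincreasing from $z^\circ$, where its derivative is negative. Every optimum therefore lies in $(z_r^*,z^\circ)$ and satisfies the first-order condition (5). On this interval, $q_r<1<q_p$ and $z_r,z_p,y_p\in(-\ell,\ell)$. The stated orderings follow from (13).

*Uniqueness.* On this interval, write (5) as
$$q_r+\rho=1,\qquad \rho=\frac{u_pP_p(q_p-1)}{u_\theta P_r}.$$
The ratio $q_r$ is nonincreasing in $c_p$. By (12) and Lemma 1(ii),
$$\frac{\partial\log\rho}{\partial c_p}=-\frac{h(z_p)-h(z_r)}{1-\kappa c_p}-\frac{u_pq_p\,(g(y_p)-g(z_p))}{q_p-1}<0 .$$
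So the optimum is unique. It stays locally in a compact set, and hence it is continuous in $(s,\theta)$.

*Lipschitz dependence.* Let $\theta>0$. If $y_r\ne\ell$, the implicit function theorem applies. If $y_r=\ell$, take $y_r$ as the unknown and write (5) as $\beta_rf(y_r)=T(y_r,s,\theta)$, where $T=P_r(1-\rho)$. Near the optimum, $T$ is $C^1$. Since $\rho=1$ at the optimum, $\partial T/\partial y_r$ is bounded below by a positive constant nearby.

For two nearby solutions $y<y'$, monotonicity of $f$ gives $T(y',s',\theta')\le T(y,s,\theta)$. Hence $y'-y$ is at most a constant times $|s-s'|+|\theta-\theta'|$.

*Derivatives.* We use the envelope theorem (Danskin 1967) in the following form. If a $C^1$ objective has a unique maximizer over a fixed compact set for each parameter value, then its value is $C^1$, with derivatives given by the partial derivatives of the objective at the maximizer.

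At fixed $z_r$, we have
$$s\,\partial_sa_i=a_iu_i,\qquad s\,\partial_sz_p=u_p(z_p-z_r),\qquad \partial_\theta z_p=-u_p(m_r-m_p)(1-\kappa z_r).$$
Together with (5), these give (6) and (7). All terms in (6) are nonnegative, and $Q_p>0$. Finally, $\beta_i\ge\alpha_i$ gives $0\le R\le2f(0)(\alpha_ra_r+\alpha_pa_p)$, which proves continuity at $s=0$. ■

The next lemma is the main step. From here on, $\eta^*$ without arguments means $\eta^*(a_r(s),L_r)$.

**Lemma 2.** *Let $0<s<s^*$ and $\theta>0$, and suppose the optimal thresholds are differentiable in $s$ at $(s,\theta)$. If $y_p\ge0$ or $\kappa=0$, then*
$$s\,\partial_sH\ge(1-\eta^*)H .$$

**Proof.** Write $w_i=w(z_i,y_i)$. We first record three facts:
$$w_p\le w_r,\qquad w_r>z_r,\qquad \eta(z_r,y_r)\le\eta^*<1.\tag{14}$$
The last two follow from $y_r\ge a_r>0$, (9) and Lemma 1(iv). The first is immediate if $y_r\ge\ell$. Otherwise, the midpoints $t_i=u_ic_i$ satisfy $t_p\le t_r$ and $t_r\ge0$. Lemma 1(i) and Assumption 1(c) then give
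$$w_p\le w(t_r-a_p,t_r+a_p)\le w_r .$$

Let a dot denote $s\,d/ds$ along the optimum, and put $v=c_p-\dot c_p$. Using $\dot u=u(u-1)$ for $u=u_p$ and $u=u_\theta$, we find
$$\dot z_r=u_\theta(z_r-v),\qquad \dot z_p=u_p(z_p-v),\qquad \dot y_i=\dot z_i+2a_iu_i .$$
When $y_i<\ell$, (9) gives
$$\dot q_i/q_i=-\big(g(y_i)-g(z_i)\big)\big[\dot z_i+u_i(w_i-z_i)\big].$$
By (5), (7) and (12), $H$ can be written in terms of either group:
$$\frac{H}{(m_r-m_p)u_\theta}=(1-\kappa z_r)P_r(1-q_r)=(1-\kappa z_p)P_p(q_p-1).$$
Logarithmic differentiation gives two expressions for $E=\dot H/H$:
$$E=u_\theta+u_\theta\,j(z_r)(v-z_r)+A\big[u_r(w_r-z_r)-u_\theta(v-z_r)\big],\tag{15}$$
$$E=u_\theta+u_p\,j(z_p)(v-z_p)+u_pB\,(v-w_p),\tag{16}$$
where
$$A=\frac{q_r\,(g(y_r)-g(z_r))}{1-q_r}\ge0,\qquad B=\frac{q_p\,(g(y_p)-g(z_p))}{q_p-1}>g(y_p)-g(z_p).$$
If $y_r\ge\ell$, then (15) holds with $A=0$. Indeed, $q_r=1-\rho$ is differentiable along the optimum at $s$ and attains its minimum value 0 there, so $\dot q_r=0$.

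*Case 1: $v<w_p$.* By (14) and $u_\theta\le u_r$, the bracket in (15) is positive. Hence
$$E\ge u_\theta+u_\theta\,j(z_r)(v-z_r).\tag{17}$$
If $j(z_r)\le0$, then $v<w_r$ gives $E\ge u_\theta(1-\eta(z_r,y_r))\ge1-\eta^*$. If $j(z_r)>0$ and $v\ge z_r$, then $E\ge1$.

The remaining possibility, $j(z_r)>0$ and $v<z_r$, cannot occur. In that event $h(z_p)\ge h(z_r)>0$ and $v-z_p\le v-z_r<0$. Then (16) and (12) give
$$E<u_\theta+\frac{h(z_p)(v-z_p)}{1-\kappa c_p}\le u_\theta+\frac{h(z_r)(v-z_r)}{1-\kappa c_p}=u_\theta+u_\theta\,j(z_r)(v-z_r),$$
contradicting (17).

*Case 2: $v\ge w_p$ and $y_p\ge0$.* Here $j(z_p)+B>g(y_p)\ge0$, so the right side of (16) is increasing in $v$. Also $w_p\ge z_p$ by (9). Replacing $v$ by $w_p$ and applying Lemma 1(iv),
$$E\ge u_\theta-u_p\,\eta(z_p,y_p)\ge u_\theta(1-\eta^*)\ge1-\eta^* .$$
The lemma applies because $z_p\ge z_r^*$ and $y_p\le z_p+2a_r$.

*Case 3: $v\ge w_p$, $y_p<0$ and $\kappa=0$.* Now every $u$ equals 1 and $j=g$. The bound on $B$ and the definition of $w_p$ turn (16) into
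$$E\ge1+g(y_p)(v-y_p).$$
If $v\le y_p$, then $E\ge1$. Otherwise $0<v-y_p<v-z_r$ and $g(z_r)<g(y_p)<0$, so $E>1+g(z_r)(v-z_r)$. Comparison with (15) forces $v<w_r$. Therefore
$$E>1+g(z_r)(w_r-z_r)\ge1-\eta^* .$$
■

When $\kappa>0$, Lemma 2 leaves out the rules under which $y_p<0$, that is, under which more than half of the bad protected candidates are accepted. We pass over these in one step.

**Lemma 3.** *Let $0<s<s^*$ and $0<\theta<1$. If $y_p=0$ at the optimum under rule $\theta$, then $G(s,\theta)\ge G(s,1)$.*

**Proof.** Put $e=2a_p$. Under rule $\theta$, we have $z_p=-e$ and $z_r=-x$ for some $x\ge e$. Under rule 1, write $z_p=z_r=-\hat x$. Both $x$ and $\hat x$ are at most $-z_r^*\le a_r$. Define
$$P(\xi)=\alpha_rf(\xi),\qquad Q(\xi)=\beta_rf(2a_r-\xi),\qquad q(\xi)=Q(\xi)/P(\xi).$$
Under rule $\theta$, $Q_p$ takes its largest possible value, $\beta_pf(0)$. By (6) and $u_r\le2\le2u_\theta$, it suffices to prove
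$$2a_r\big[Q(\hat x)-Q(x)\big]\le\tfrac12(x-e)\,P(x)\big(1-q(x)\big).\tag{18}$$
If $\hat x\le x$, the left side is nonpositive and (18) holds. Assume $\hat x>x$, and put $J=\max\{-j(-x),0\}$.

Divide the first-order condition (5) for rule 1 by that for rule $\theta$. The ratio $q_p$ is larger at the cutoff $-\hat x$ than at $-e$, and $u_\theta/u_p=(1+\kappa x)/(1+\kappa e)$ by (12). Hence
$$\frac{1-q(\hat x)}{1-q(x)}\ge\frac{1+\kappa x}{1+\kappa e}\cdot\frac{f(x)\,f(\hat x-e)}{f(\hat x)\,f(0)}\ge\frac{1+\kappa x}{1+\kappa e}\cdot\frac{f(x-e)}{f(0)},$$
where the second step uses log-concavity. Lemma 1(iii) gives $\int_0^{x-e}g\le(x-e)g(x)/2$. So the logarithm of the last expression is at least
$$(x-e)\Big[\frac{\kappa}{1+\kappa x}-\frac{g(x)}2\Big]\ge-\frac{(x-e)J}2 .$$
Since $\exp(t)\ge1+t$, it follows that
$$q(\hat x)-q(x)\le\tfrac12(x-e)\,J\,\big(1-q(x)\big).\tag{19}$$
If $J=0$, then (19) and $P(\hat x)\le P(x)$ give $Q(\hat x)\le Q(x)$, and (18) holds.

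Suppose $J>0$. Let $\xi\in[x,\hat x]$ and $y=2a_r-\xi$. If $y<\ell$, then $Q'=g(y)Q$ and $q'=(g(y)+g(\xi))q\ge0$. By (9),
$$2a_rQ'(\xi)=P(\xi)\,\big(w(-\xi,y)+\xi\big)\,q'(\xi).$$
Since $j$ is increasing, Lemma 1(iv) gives $J\,(w(-\xi,y)+\xi)\le\eta(-\xi,y)\le1$. Thus
$$2a_rJ\,Q'(\xi)\le P(x)\,q'(\xi).$$
Where $y\ge\ell$, the continuous functions $Q$ and $q$ both vanish. Integrating over $[x,\hat x]$ and applying (19) proves (18). ■

**Lemma 4.** *For any cost, $D(s^{ET})\ge D(s^{EO})$. If $D'(s_0)<0$ for some $s_0\in(0,\bar s)$, then for all large $n$ the cost $\tau(s)=(s/s_0)^n$ gives $s^{ET}<s^{EO}$ for every pair of optimal efforts.*

**Proof.** The first claim follows by adding the inequalities which say that $s^{ET}$ is at least as good as $s^{EO}$ under ET, and the reverse under EO.

For the second, choose $I=[s_0-\epsilon,s_0+\epsilon]\subset(0,\bar s)$ on which $D'<0$. Both revenues are bounded and, by (6), strictly increasing. For large $n$, the effort $s_0-\epsilon/2$ is therefore strictly better than every effort outside $I$, under either rule. So both optima lie in $I$, and the first claim gives $s^{ET}\le s^{EO}$. If they were equal, the two first-order conditions would give $D'=0$ at a point of $I$. ■

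**Proof of Theorem 1.** (i) Fix $s\in(0,s^*)$. At $\theta=0$ we have $c_p=c_r\ge0$, so $y_p>0$. Let $\theta_1>0$ be the first $\theta$ at which $y_p=0$, or let $\theta_1=1$ if there is none.

Take $0<\theta'<\theta''<\theta_1$. By continuity, $y_p>0$ on $[s,s']\times[\theta',\theta'']$ for $s'$ slightly above $s$. For each such $\theta$, the optimal thresholds and $H$ are Lipschitz in effort, so Lemma 2 applies almost everywhere. Hence
$$\int_{\theta'}^{\theta''}\big[H(s',\theta)-H(s,\theta)\big]d\theta\ge\int_{\theta'}^{\theta''}\!\!\int_s^{s'}\frac{1-\eta^*(a_r(\sigma),L_r)}{\sigma}\,H(\sigma,\theta)\,d\sigma\,d\theta .$$
The left side is the increment of $R(\cdot,\theta')-R(\cdot,\theta'')$ from $s$ to $s'$. Divide by $s'-s$ and let $s'\downarrow s$. Then let $\theta'\downarrow0$ and $\theta''\uparrow\theta_1$. This gives
$$G(s,0)-G(s,\theta_1)\ge(1-\eta^*)\int_0^{\theta_1}H(s,\theta)\,d\theta>0.\tag{20}$$
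If $\theta_1<1$, Lemma 3 gives $G(s,\theta_1)\ge G(s,1)$. In either case, $sD'(s)=G(s,0)-G(s,1)>0$.

So $D$ is strictly increasing on $[0,s^*]$, and Lemma 4 rules out $s^{ET}<s^{EO}\le s^*$. Under the additional hypotheses, $s^{ET}=s^{EO}$ would give $D'(s^{EO})=0$ by the first-order conditions, which is impossible.

(ii) Choose $s^*<s_1<s_2<\bar s$ and any size $N_p$. Take $d_p>d_r$, and put
$$L=\log\frac{\beta_r+\beta_p}{\alpha_r+\alpha_p}\in(L_r,L_p).$$
By Proposition 1 and continuity, we can fix $d_p$ so close to $d_r$ that $\eta^*(a_r(s),L)>1$ on $[s_1,s_2]$.

Now let $\gamma_p\uparrow\gamma_r$. For each $s>0$ and $\theta$, the objective converges locally uniformly to the revenue from one pooled group with parameters $(a_r,L)$. The optimal cutoffs stay in a compact set, so they converge to its unique maximizer $z=z^*(a_r,L)$. At that point $f(z+2a_r)=e^{-L}f(z)$. By (7), (8) and bounded convergence,
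$$\frac{D(s)}{\gamma_r-\gamma_p}\longrightarrow\frac{\beta_pe^{-L}-\alpha_p}{\gamma_r}\,K(s),\qquad K(s)=a_r\,(1-\kappa z)\,f(z).$$
The constant is positive because $L<L_p$. By (11), on $[s_1,s_2]$,
$$\frac{sK'(s)}{K(s)}=u_r\Big[1+j(z)\big(w(z,z+2a_r)-z\big)\Big]=u_r\big[1-\eta^*(a_r,L)\big]<0 .$$
Thus $D(s_1)>D(s_2)$ when $\gamma_p$ is close enough to $\gamma_r$. Then $D'(s_0)<0$ for some $s_0\in(s_1,s_2)$, and Lemma 4 applies. ■

**Proof of Corollary 1.** Here $g(z)=z$, $w=z+y$ and $z^*=L/(2a)-a$. Hence $\eta^*=\max\{a^2-L^2/(4a^2),\,0\}$. Solving $\eta^*=1$ gives the formula, which is smallest at $L_r=0$. ■

**Proof of Corollary 2.** By Proposition 1, the critical accuracy is smallest at $L_r=0$. There $z^*=-a$, $w(-a,a)=0$ and $g(a)=2(b-1)a/(1-a^2)$. The equation $\eta^*=1$ reads
$$a\Big[g(a)-\frac1{1+a}\Big]=1,\qquad\text{that is,}\qquad 2ba^2=1+a .$$
With $m=a/(1+a)$ this becomes $2bm^2=1-m$, whose positive root is $2/(1+\sqrt{1+8b})$.

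As $b\downarrow1$, this root tends to $1/2$, and $F$ converges uniformly to the uniform distribution function. Both maximal revenues therefore converge, and the limiting $D$ is nondecreasing on $[0,1/(2\gamma_r))$. If $s^{ET}<s^{EO}$, both optimality inequalities in the proof of Lemma 4 must be equalities. Then both efforts are optimal under both rules, contrary to uniqueness. ■

**Proof of Theorem 2.** Let $\phi$ be the standard Gaussian density. We have
$$P_i=\alpha_i\phi(a_i-c_i),\qquad Q_i=\beta_i\phi(a_i+c_i),\qquad P_pQ_p=\alpha_p\beta_p\,\phi(a_p)^2e^{-c_p^2}.$$

Under ET, the common threshold lies in $[L_r/(2a_r),\,L_p/(2a_p)]$, so it is $O(1/s)$. Thus $P_i$ and $Q_i$ have the exact order $\phi(a_i)$, and $\phi(a_r)=o(\phi(a_p))$. By (5), $Q_p\sim P_p$. By (6),
$$G(s,0)\sim2a_pQ_p\sim2a_p\sqrt{\alpha_p\beta_p}\,\phi(a_p).$$

Under EO, (5) reads $Q_p+Q_r=(1+\alpha_r/\alpha_p)P_p$. Hence $q_p=e^{L_p-2a_pc_p}$ lies in $(1,\,1+\alpha_r/\alpha_p]$, and again $c_p=O(1/s)$. Since $y_r=2a_r-a_p+c_p$, we have $Q_r=o(Q_p)$. Therefore $Q_p^2\sim(1+\alpha_r/\alpha_p)P_pQ_p$, and
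$$G(s,1)\sim2a_p\sqrt{(\alpha_p+\alpha_r)\beta_p}\,\phi(a_p).$$
This proves the limit. The last claim follows from Lemma 4. ■

**Proof of Proposition 3.** By (8), $D(s)>0$ for $s>0$, and $D(0)=0$. The decision-maker can always choose the effort $s^{EO}$ under ET. ■

**Proof of Proposition 4.** Since $L_i>0$, (2) forces $z_i^*\to\ell$ as $s\downarrow0$. For small $s$,
$$\Pi_i(z_i^*)\le\alpha_i\big[F(z_i^*+2a_i)-F(z_i^*)\big]\le2\alpha_ia_if(z_i^*)=o(s).$$
So $R_{ET}(s)/s$ and $R_{EO}(s)/s$ attain positive maxima $k_{ET}$ and $k_{EO}$ on $(0,\bar s]$. Since $D>0$, we have $k_{EO}<k_{ET}$.

Let $\tau(s)=ks$ with $k\in(k_{EO},k_{ET})$. Under EO the only optimal effort is 0, and then accepting any positive mass of candidates loses money. Under ET, profit and effort are positive, and $z_r\le z_p\le z_p^*<\ell$ gives positive coverage in both groups. ■

**Proof of Theorem 3.** For $\kappa=0$, Lemma 2 places no restriction on $y_p$. The argument for (20) therefore applies to any interval $[\theta,\theta']$. For $0<s<s^*$ it gives
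$$G(s,\theta)-G(s,\theta')\ge(1-\eta^*)\big[R(s,\theta)-R(s,\theta')\big]>0 .$$
So $R(\cdot,\theta)-R(\cdot,\theta')$ is strictly increasing on $[0,s^*]$. Adding the two optimality inequalities orders the efforts. The case $(\theta,\theta')=(0,1)$ is the stated bound on $D'$. ■

## Appendix B. Proofs for Specific Score Distributions

### B.1. Verification of Assumption 1

*Gaussian and exponential-power noise.* Put $n=k-1\ge1$, so that $g(z)=z|z|^{n-1}$. Parts (a) and (b) are immediate. For (c), let $z=t-a$ and $y=t+a$ with $t\ge0$. For $z\ne0$, differentiation gives
$$\big(g(y)-g(z)\big)^2\,\frac{\partial w}{\partial a}=g(y)^2-g(z)^2-(y-z)\big[g'(y)g(z)+g'(z)g(y)\big].$$
With $\omega=\log(y/|z|)\ge0$, the right side equals
$$y^{2n}-|z|^{2n}-n|yz|^{n-1}(y^2-z^2)=2|yz|^n\big(\sinh n\omega-n\sinh\omega\big)\ge0 .$$
Continuity covers $z=0$.

*Beta noise.* Here $g(z)=2(b-1)z/(1-z^2)$, so (a) holds. The function $1/g$ is a positive multiple of $1/z-z$, which is convex on $(0,1)$. Finally, $w(z,y)=(z+y)/(1+zy)$, so
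$$w(t-a,t+a)=\frac{2t}{1+t^2-a^2},$$
which is nondecreasing in $a$ for $t\ge0$. ■

### B.2. Proof of Proposition 5

Start with Laplace noise, $f(z)=e^{-|z|}/2$. Let $\alpha_i=1$ and $\beta_i=e^L$ with $L=1/4$. Let $\gamma_r=1+\delta$ and $\gamma_p=1-\delta$, with $\delta>0$ small. Put
$$X_i=e^{L/2-a_i},\qquad M=\sqrt{(X_r^2+X_p^2)/2}.$$
Define $s_1$ by $M=1$ and $s_2$ by $a_p=L/2$. Then $s_1=L/2+O(\delta^2)$ and $s_2=L/(2-2\delta)>s_1$. On $[s_1,s_2]$ we have $M\le1$ and $a_p\le L/2<a_r$.

Under EO, revenue is nondecreasing in the common cutoff $z$ below $L/2-a_r$, a point that exceeds $-2a_p$. Revenue equals $2-e^z-M^2e^{-z}$ on $[-2a_p,0]$ and $e^{-z}(1-M^2)$ for $z\ge0$. Hence $R_{EO}=2-2M$.

Under ET, the threshold $c=L/2$ gives
$$R_{ET}\ge2-X_r-X_p+\cosh(L/2-a_p)-1 .$$
Equality holds at $s_2$, where this threshold is optimal for each group separately. The function
$$2M-X_r-X_p=2e^{L/2-s}\big(\sqrt{\cosh2\delta s}-\cosh\delta s\big)$$
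has derivative $O(\delta^2)$, so it changes by $O(\delta^3)$ on $[s_1,s_2]$. At $s_1$, we have $L/2-a_p=\delta L/2+O(\delta^2)$. Therefore
$$D(s_1)-D(s_2)\ge\delta^2L^2/8-O(\delta^3)>0 .$$

Fix such a $\delta$ with $a_r(s_2)<1/4$. Replace $f$ by the density proportional to $\exp(-\sqrt{z^2+\epsilon^2}-\epsilon z^2)$, which satisfies Assumption 1(a). As $\epsilon\downarrow0$, its distribution function converges uniformly to the Laplace one. So $D(s_1)>D(s_2)$ persists for small $\epsilon$. Also $\eta^*\le2a\,g(a)<1$ for $a\le1/4$, so $s_2<s^*$.

When $\kappa=0$ we have $h=g$, and the proofs of Proposition 2 and Lemma 4 use only Assumption 1(a). Hence $D'(s_0)<0$ for some $s_0\in(s_1,s_2)$. Lemma 4 with $\bar s=s_2$ gives a convex power cost for which $s^{ET}<s^{EO}<s^*$. ■
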